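\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Close to EDF Can Reprofiling Bring Simple Schedulers?\\ The Single Hop Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Qiu, Gu\'erin and Sariowan showed how best to shrink the bursts of token bucket flows so that a fifo or static priority link meets their deadlines. In the worst case, their solutions need $\Delta$ times (fifo) and twice (static priority) the bandwidth of earliest deadline first (edf), where $\Delta$ is the ratio of the largest to the smallest deadline. In the same single-link fluid model, we allow any concave reprofiler and any grouping of flows into $K$ priority classes. For fifo, the worst-case ratio to edf becomes exactly $1+W(\Delta-1)$, where $W$ is the Lambert function. For $K\ge2$, let $\eps$ solve $(1+\eps e^{\eps})(1+\eps e^{\eps+1})^{K-1}=\Delta$. The ratio is exactly $1+\eps$ if $\eps\ge5/4$, and lies between $1+\eps$ and $9/4$ otherwise. With no limit on $K$ or $\Delta$, it is a constant $\kappa$ that we characterize by an integral equation, with $1.41<\kappa\le1.48$. Reprofilers with two slopes suffice for all these bounds.
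\end{abstract}

\section{Introduction}

Networks that carry control or interactive traffic must often guarantee a deadline to each of many token bucket flows. On a single link, edf does so with the least possible bandwidth~\cite{ggp,lwf}. Many switches, however, offer only a fifo queue or a few static priorities. One remedy is to \emph{reprofile} the flows, that is, to spend part of each deadline on smoothing the flow before it reaches the link.

Song et al.~\cite{song} solved this problem for reprofilers that lower a flow's bucket size and keep its rate. They treat fifo, and static priority with one class per deadline. They leave richer reprofilers and the grouping of deadlines into classes as extensions. Their solutions are close to edf in many experiments, but can be far from it in the worst case.

This paper removes both restrictions and asks how large the gap to edf can then be. With $\Delta$ the ratio of the largest to the smallest deadline, its contributions are the following.
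\begin{itemize}
\item For fifo, the worst-case ratio to edf falls from $\Delta$ to exactly $1+W(\Delta-1)\sim\ln\Delta$, where $W(x)e^{W(x)}=x$. For $K$ classes we give a formula that is exact whenever its value is at least $9/4$. It grows as $(\ln\Delta)/K$ for fixed $K$, against at least $\Delta^{1/K}$ for burst reduction (Propositions~\ref{p:K} and~\ref{p:base}).
\item With no limit on the number of classes, the worst-case ratio falls from $2$ to a constant $\kappa\in(1.41,1.48]$. No choice of classes and concave reprofilers guarantees less (Proposition~\ref{p:inf}).
\item For an individual flow set, we give a closed-form fifo solution and, for fixed $K$, an algorithm that chooses classes and reprofilers jointly. Both are nearly optimal when every flow is small relative to the link (Corollary~\ref{c:fifo} and Proposition~\ref{p:lp}).
\end{itemize}
The first two items are the main results. Like the main results of~\cite{song}, they assume fluid traffic and preemptive priorities.

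Section~\ref{s:model} states the problem, and Section~\ref{s:two} reduces it to two-slope reprofilers. Sections~\ref{s:K} and~\ref{s:inf} treat a limited and an unlimited number of classes. Section~\ref{s:eval} compares types of reprofilers, Section~\ref{s:rel} discusses earlier work, and Section~\ref{s:con} lists what remains open. The appendices contain all proofs.

\section{Model Formulation}\label{s:model}

A link of rate $R$ carries $n$ flows. Flow $i$ has deadline $d_i>0$ and arrival curve $\alpha_i(t)=b_i+r_it$ for $t>0$, with $\alpha_i(0)=0$. Here $r_i,b_i\ge0$ are not both zero, and deadlines may coincide. The \emph{spread} of the flow set is $d_{\max}/d_{\min}$. The least bandwidth with which any scheduler meets all deadlines is
\begin{equation}\label{e:edf}
R^*=\max\Big\{\sum_i r_i,\ \sup_{x>0}\frac1x\sum_{d_i\le x}\big(b_i+r_i(x-d_i)\big)\Big\},
\end{equation}
and edf attains it~\cite{ggp,lwf},~\cite[Propositions 1 and 2]{song}.

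Each flow first crosses its own \emph{concave reprofiler}. This is a greedy shaper whose curve $\sigma_i$ is concave and nondecreasing, with $\sigma_i(0)=0$ and possibly a jump at $0$. Any series of token buckets is of this form. We use three standard facts~\cite[Chapters 1 and 3]{nc}. The shaper's output is the min-plus convolution of its input with $\sigma_i$, and has arrival curve $\sigma_i$. The convolution of two such curves is their minimum. The worst-case delay in the shaper is the horizontal distance between $\alpha_i$ and $\sigma_i$, and is approached by a \emph{greedy} source, one that sends exactly $\alpha_i$.

Flow $i$ then joins class $k(i)\in\{1,\dots,K\}$. Class $1$ has the highest priority and each class is served in fifo order, so $K=1$ is a fifo link. We write $K=\infty$ when the number of classes is not limited. Let $D_i^*$ be the true worst-case delay of flow $i$, reprofiling included, over all conforming inputs. The problem is
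\[
\textbf{OPT\_K}\qquad R_K=\inf\big\{R:\ \text{some choice of }(k(i),\sigma_i)_{i\le n}\text{ gives }D_i^*\le d_i\text{ for all }i\big\}.
\]
The problems solved in~\cite{song} restrict \textbf{OPT\_K} to \emph{burst reduction}, $\sigma_i(t)=b_i'+r_it$, and to either one class or one class per deadline. Hence $R_1$ and $R_\infty$ never exceed the corresponding optima of~\cite{song}. Our main object is
\[
\rho_K(\Delta)=\sup\{R_K/R^*:\ \text{flow sets of spread at most }\Delta\},\qquad \Delta>1 .
\]

Some of our lower bounds use equal deadlines and zero rates or bursts. This is only a convenience. Slightly raising rates and bursts and lowering deadlines cannot reduce $R_K$, and changes $R^*$ and the spread arbitrarily little.

\section{Two-Slope Reprofiling}\label{s:two}

Suppose flow $i$ reserves a delay $q\in[0,d_i]$ for the link, which leaves $D=d_i-q$ for reprofiling. The smallest concave curve with that delay is known~\cite{ggps,qiu} to be
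\begin{equation}\label{e:phi}
\varphi_{i,q}(t)=\max\big\{r_it,\ b_i\min(1,t/D)+r_i(t-D)^+\big\},\qquad t>0,
\end{equation}
where $\min(1,t/0)=1$. It is a token bucket with at most an added peak rate limit.

A \emph{plan} consists of classes $k(i)$ and local deadlines $0\le q_1\le\dots\le q_K$ with $q_{k(i)}\le d_i$. It gives flow $i$ the reprofiler $\varphi_i=\varphi_{i,q_{k(i)}}$. The \emph{load} of class $k$ and the \emph{cost} of the plan are
\[
L_k(t)=\sum_{k(i)<k}\varphi_i(t+q_k)+\sum_{k(i)=k}\varphi_i(t)
\qquad\text{and}\qquad
\max_k\ \sup_{t>0}\frac{L_k(t)}{t+q_k}.
\]
Let $\overline R_K$ be the infimum of the costs of plans, and let $w=\max_i\max(r_i,b_i/d_i)$ be the largest bandwidth that one flow needs on its own.

A plan adds a flow's worst reprofiling delay to its worst link delay, although no bit need suffer both. The next result shows that this wastes at most the bandwidth of one flow. It lets us prove lower bounds for true worst-case delays by reasoning about plans.

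\begin{proposition}\label{p:plan}
A plan meets all deadlines on any link whose rate exceeds its cost. Moreover, $R_K\le\overline R_K\le R_K+w$ for every flow set and every $K$.
\end{proposition}

\begin{corollary}\label{c:fifo}
The best fifo plan has $q_1=d_{\min}$. Its cost, which is within $w$ of $R_1$, is
\[
\overline R_1=\max\Big\{\sum_ir_i,\ \max_j\frac1{d_j}\sum_i\varphi_{i,d_{\min}}(d_j-d_{\min})\Big\},
\]
where values at $0$ are read as right limits.
\end{corollary}

With several classes, the grouping must also be chosen.

\begin{proposition}\label{p:lp}
Consider a flow set of spread $\Delta$, a finite $K$, and $0<\eta\le1$. A plan of cost at most $(1+\eta)R_K+(4K+2)w$ can be found by solving at most $1+(2+\log_{1+\eta}(\Delta/\eta))^K$ linear programs, each with a number of variables and constraints polynomial in $n$ and $K$.
\end{proposition}

Appendix~\ref{a:two} proves these three statements.

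\section{FIFO and a Limited Number of Priorities}\label{s:K}

We now turn to the trade-off between bandwidth, number of classes, and spread.

\begin{proposition}\label{p:K}
Consider a link with $K<\infty$ classes and concave reprofilers. Given $\Delta>1$, let $\eps>0$ solve
\begin{equation}\label{e:main}
\Lambda_K(\eps):=(1+\eps e^{\eps})(1+\eps e^{\eps+1})^{K-1}=\Delta .
\end{equation}
\begin{enumerate}
\item If $K=1$, then $\rho_1(\Delta)=1+\eps=1+W(\Delta-1)$.
\item If $K\ge2$ and $\eps\ge5/4$, then $\rho_K(\Delta)=1+\eps$.
\item If $K\ge2$ and $\eps<5/4$, then $1+\eps\le\rho_K(\Delta)\le9/4$.
\end{enumerate}
In all cases, $\rho_K(\Delta)\le1+\max\{1,W(\Delta^{1/K}-1)\}$.
\end{proposition}

The proof, in Appendix~\ref{a:K}, is constructive. Each class receives an interval of deadlines, and its local deadline is the left end of that interval.

The factors in~\eqref{e:main} are the spreads that the classes can cover on the flow sets used for the lower bound. In these sets, small bursts use up the edf capacity at every time scale from $d_{\min}$ to $d_{\max}$, and all the long-term rate has deadline $d_{\max}$. The lowest class must absorb that rate, which is why its factor is smaller.

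\section{An Unlimited Number of Priorities}\label{s:inf}

Adding classes does not close the gap to edf. A flow that is already smooth cannot be slowed further, so it takes its full rate from every class below it. The resulting loss is governed by the equation
\begin{equation}\label{e:h}
q\,h(q)=\max_{q\le y\le1}\Big\{1-y-\int_y^1h(x)\,\frac{x-y}{x-q}\,dx\Big\},\qquad0<q\le1 .
\end{equation}

\begin{proposition}\label{p:inf}
Equation~\eqref{e:h} has a unique continuous solution $h\ge0$, and a unique $a_*\in(0,1)$ satisfies $a_*h(a_*)+\int_{a_*}^1h=1$. Let $\kappa=1+1/h(a_*)$. With concave reprofilers:
\begin{enumerate}
\item Every flow set has $R_\infty\le\kappa R^*$.
\item This is tight: $\rho_\infty(\Delta)=\kappa$ for every $\Delta\ge1/a_*$.
\item $1.41<\kappa\le1.48$.
\item For finite $K$, $\rho_K(\Delta)\le\kappa\Delta^{1/K}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{a:inf} gives the proof. The function $h$ describes a limiting flow set on which every choice of the lowest class is equally costly, and this yields the lower bound. The same function guides the grouping for any other flow set. We rescale the extremal set until it just dominates the given one, and start the lowest class at the point of contact.

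\section{Evaluation}\label{s:eval}

Two questions remain: whether the restrictions of~\cite{song} had to be lifted, and whether devices other than concave shapers could do much better. Call a \emph{regulator} any deterministic, lossless, causal and time-invariant device that sees only its own flow.

\begin{proposition}\label{p:base}
For $\Delta>1$, the worst-case ratio to $R^*$ over flow sets of spread at most $\Delta$ is
\begin{enumerate}
\item at least $\Delta^{1/K}$ with burst reduction and the best grouping into $K$ classes, and exactly $\Delta$ if $K=1$;
\item exactly $2$ with concave reprofilers, or with burst reduction, if each deadline has its own class and shorter deadlines have higher priority;
\item at least $W(\Delta^{1/K}/e)$ with arbitrary regulators and the best grouping into $K$ classes.
\end{enumerate}
\end{proposition}

See Appendix~\ref{a:base} for the proof. Part~2 is essentially the two-flow observation of~\cite{song}. Parts~1 and~2 show that neither grouping nor richer reprofilers suffice alone for our static priority bounds. Since $W(x/e)\ge W(x)-1$, part~3 and the last bound of Proposition~\ref{p:K} show that arbitrary regulators can lower $\rho_K(\Delta)$ by at most an additive $2$.

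Table~\ref{t:cmp} illustrates the gains. Its entries are worst cases, and the gains on a typical flow set may be much smaller.

\begin{table}[h]
\centering
\caption{Worst-case bandwidth relative to edf for $\Delta=1000$.}\label{t:cmp}
\begin{tabular}{l|c|c|c|c}
\hline
 & fifo & $K=2$ & $K=3$ & unlimited classes\\ \hline
Burst reduction & $1000$ & $\ge31.6$ & $\ge10$ & $2$ (one class per deadline)\\
This paper & $6.25$ & $3.15$ & $2.28$ & $\le1.48$\\ \hline
\end{tabular}
\end{table}

\section{Related Works}\label{s:rel}

\paragraph{Reprofiling}
The problem comes from~\cite{song}, which is the closest work. Qiu et al.~\cite{qiu} use two-slope reprofilers in multi-hop networks of service curve schedulers. A multi-hop extension to fifo and static priority is announced in~\cite{song}; we were not able to consult it. To our knowledge, this line of work optimizes individual networks and does not determine the ratios studied here.

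\paragraph{Shaping and admission control}
The smallest concave shaper for a given delay goes back to Georgiadis et al.~\cite{ggps}. Exact admission tests for given envelopes are due to Liebeherr et al.~\cite{lwf}. The first assertion of Proposition~\ref{p:plan} combines these known ideas. What we add there is the converse, up to one flow, for the combined delay of shaper and link. The rounding in Proposition~\ref{p:lp} is the vertex argument familiar from~\cite{lst}.

\paragraph{Real-time scheduling}
The ratio $\rho_K$ is analogous to a speedup factor. For unshaped sporadic tasks, the factor of fixed priorities relative to edf is $1/W(1)\approx1.76$ for constrained deadlines~\cite{d09} and $2$ for arbitrary deadlines~\cite{d15}. Phan and Lee~\cite{phan} use shapers to improve fixed priority schedulability. These works concern different workload models. Geometric grouping into few priority levels appears in~\cite{ls}, and filling the lowest priority first is Audsley's idea~\cite{aud}. We use both.

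\section{Conclusion and Future Work}\label{s:con}

With concave reprofiling and free grouping, we determined the worst-case bandwidth relative to edf for fifo, for $K$ classes and large spreads, and for unlimited classes and spreads of at least $1/a_*$. For a fixed number of classes, a peak rate limit turns polynomial growth in the spread into logarithmic growth.

For $K\ge2$ and $\eps<5/4$ in~\eqref{e:main}, we have only bounds. We also have no closed form for $\kappa$, and our solutions for individual flow sets lose a term proportional to $w$. Packet effects and multiple hops are not treated.

\appendices
\section{Proofs for Two-Slope Reprofiling}\label{a:two}

We first record three properties of $\varphi=\varphi_{i,q}$, with $D=d_i-q$.
\begin{itemize}
\item[(P1)] If $b_i\ge r_iD$, the second term of~\eqref{e:phi} is concave and is the larger one for all $t$. Otherwise $\varphi(t)=r_it$. So $\varphi$ is concave. It is nondecreasing in $t$ and in $q$. Its delay is at most $D$, since $\varphi(t+D)\ge b_i+r_it$ for $t>0$.
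\item[(P2)] A concave reprofiler $\sigma$ with delay at most $D$ has $\sigma\ge\varphi$. Indeed, $\sigma(t)\ge b_i+r_i(t-D)$ for $t>D$. As $\sigma(t)/t$ is nonincreasing, this gives $\sigma(t)\ge r_it$ for all $t$, and $\sigma(t)\ge b_it/D$ for $0<t\le D$.
\item[(P3)] $\varphi(t)\le w(t+q)$. This follows from $r_i\le w$, $b_i\le wd_i$, and $t/D\le(t+q)/d_i$ for $0<t\le D$.
\end{itemize}

\subsection{Proof of Proposition~\ref{p:plan}}

Let $R$ exceed the cost of a plan. Consider a class-$k$ bit that enters the link at time $u$, in a busy period of classes $1,\dots,k$ that began at $s$. Let $t>u-s$, and suppose the bit is still present at $s+t+q_k$. The link has then spent all of $[s,s+t+q_k]$ on higher-class data from that interval and on class-$k$ data from $[s,u]$. These amount to at most $L_k(t)<R(t+q_k)$, a contradiction. Letting $t\downarrow u-s$ bounds the link delay by $q_k$. By (P1) all deadlines are met, so $R_K\le\overline R_K$.

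Conversely, suppose classes $k(i)$ and reprofilers $\sigma_i$ meet all deadlines at rate $R$. Renumber the classes so that the empty ones come first. Replacing $\sigma_i$ by $\min(\sigma_i,\alpha_i)$ does not change the output for any conforming input. We may thus assume that a greedy source produces the output $\sigma_i$. Let $D_i\le d_i$ be the worst-case reprofiling delay, and put
\[
q_k=\min\{d_i-D_i:\ k(i)\ge k\}.
\]
This defines a plan, and $\sigma_i\ge\varphi_i$ by (P2).

Fix $k$ and $t,\eta>0$, and let flow $j$ attain the minimum that defines $q_k$. Make $j$ greedy, and tag one of its bits whose reprofiling delay is at least $D_j-\eta$. Let all other flows start greedily $t$ time units before this bit enters the link, and measure time from their start. The tagged bit must leave at some time $u\in[t,t+q_k+\eta]$.

Since $k(j)\ge k$, the link has by then served all class-$k$ data that entered before $t$ and all higher-class data that entered before $u$. Therefore
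\[
\sum_{k(i)<k}\sigma_i(u)+\sum_{k(i)=k,\ i\ne j}\sigma_i(t)\le Ru .
\]
By concavity, the left side divided by $u$ is nonincreasing in $u$. The inequality thus also holds at $u=t+q_k+\eta$. Let $\eta\downarrow0$, use $\sigma_i\ge\varphi_i$, and, if $k(j)=k$, restore flow $j$ using (P3). This gives $L_k(t)\le(R+w)(t+q_k)$.\qed

\subsection{Proof of Corollary~\ref{c:fifo}}

For fixed $y$, \eqref{e:phi} shows that $\varphi_{i,q}(y-q)$ is nonincreasing in $q<y$. The cost $\sup_{y>q}\sum_i\varphi_{i,q}(y-q)/y$ is therefore least at $q=d_{\min}$. The sum is affine in $y$ between consecutive deadlines and beyond the last one. Its ratio to $y$ is monotone on each such interval, so only the deadlines and $y\to\infty$ matter.\qed

\subsection{Proof of Proposition~\ref{p:lp}}

Consider the grid made of $0$ and the numbers $\eta d_{\min}(1+\eta)^m\le d_{\max}$, $m=0,1,\dots$. Take any plan. We may assume $q_K\le d_{\max}$, by moving empty classes to the top with local deadline $0$. Round each $q_k$ down to a grid point $q_k'$. By (P1), no load increases. If $q_k'>0$, then $t+q_k\le(1+\eta)(t+q_k')$ for all $t$. If $q_k'=0$, this holds for $t\ge d_{\min}$, and the new load is proportional to $t$ on $(0,d_{\min}]$. The cost therefore grows by a factor of at most $1+\eta$.

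For each nondecreasing grid vector, let $x_{il}\ge0$ be the fraction of flow $i$ in class $l$. It is allowed when $q_l\le d_i$, and $\sum_lx_{il}=1$. Weight the terms of the loads accordingly, and minimize $R$ subject to $L_k(t)\le R(t+q_k)$ for all $k$ and $t$. This is a linear program, because it suffices to check $t=0^+$, at most $nK$ breakpoints, and the final slope. The best value $R$ over all grid vectors is at most $(1+\eta)\overline R_K$.

In the best solution, let $t_k\ge0$ maximize the concave function $L_k(t)-Rt$, extended to $0$ by continuity. Bound each term of $L_k$ from above by a supporting line at $t_k$. The slopes can be chosen so that their weighted sum is $R$ if $t_k>0$, and at most $R$ if $t_k=0$. The weighted sum of the intercepts is then $L_k(t_k)-Rt_k\le Rq_k$. With the lines fixed, the two conditions ``slope at most $R$'' and ``intercept at most $Rq_k$'' are linear in $x$, and they imply the load constraint of class $k$.

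Take a vertex of the polytope defined by these $2K$ inequalities, the $n$ equalities, and $x\ge0$. It has at most $n+2K$ nonzero entries, so at most $2K$ flows are split. Put each split flow in any class allowed to it. By (P3), and since $q_l\le q_k$ for $l\le k$, each adds at most $2w(t+q_k)$ to $L_k(t)$. The cost is at most $(1+\eta)(R_K+w)+4Kw$.\qed

\section{From Flow Sets to Spare Rate Curves}

A \emph{spare rate curve on $[a,X]$}, where $0<a\le X$, is a nonincreasing, left-continuous function $g:(0,\infty)\to[0,1]$ that equals $1$ on $(0,a]$ and $0$ on $(X,\infty)$. Write $G(x)=\int_0^xg$. For $0<q<q'\le\infty$ and $t>0$, define
\[
\psi_{q,t}(x)=\begin{cases}1,&x\le q+t,\\ t/(x-q),&x>q+t,\end{cases}
\qquad
E_g(q,q',t)=\int_0^{q'}g\,\psi_{q,t}-q\,g(q)-t\,g(q').
\]
The value of $E_g$ is the same for all $q'>X$. The curve of a flow set with $R^*\le1$ is $g(x)=1-\sum_{d_i<x}r_i$ for $x\le d_{\max}$, and $0$ beyond. It is a spare rate curve on $[d_{\min},d_{\max}]$.

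We use the following fact, which follows by integrating over level sets.
\begin{itemize}
\item[(M)] If two measures satisfy $\mu[0,x]\le\mu'[0,x]$ for all $x$, then $\int f\,d\mu\le\int f\,d\mu'$ for every nonincreasing $f\ge0$.
\end{itemize}
The next two lemmas show that $E_g$ measures the excess of a class's load over the edf capacity.

\begin{lemma}\label{l:up}
Let a flow set have $R^*\le1$ and curve $g$. Suppose that class $k$ of a plan has local deadline $q\in(0,d_{\max}]$ and consists of the flows with $q\le d_i<q'$. Suppose also that the higher classes consist of the flows with $d_i<q$. Then $L_k(t)\le q+t+E_g(q,q',t)$ for all $t>0$.
\end{lemma}

\begin{proof}
A flow in a higher class contributes at most $b_i+r_i(q+t)$. A flow in class $k$ contributes at most $b_i\psi_{q,t}(d_i)+r_it$. As $\sum_ir_i\le1$,
\[
L_k(t)\le\sum_{d_i<q'}b_i\psi_{q,t}(d_i)+(1-g(q))(q+t)+(g(q)-g(q'))\,t .
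\]
For $x\le d_{\max}$, \eqref{e:edf} gives $\sum_{d_i\le x}b_i\le x-\sum_ir_i(x-d_i)^+=G(x)$. Both the sum of bursts and $G$ are constant beyond $d_{\max}$. By (M), the first term is at most $\int_0^{q'}g\,\psi_{q,t}$.
\end{proof}

\begin{lemma}\label{l:low}
Let $g$ be a spare rate curve on $[a,X]$ with $a<X$, and suppose $\rho_K(X/a)<1+\eps$, where $K\le\infty$. Then there are a finite $m\le K$ and points $a=p_1<\dots<p_m\le X$ such that, with $p_{m+1}=\infty$,
\[
E_g(p_k,p_{k+1},t)\le\eps(p_k+t)\qquad\text{for all }k\le m\text{ and }t>0 .
\]
\end{lemma}

\begin{proof}
Define two measures on $[a,X]$. The burst measure $\mu$ has an atom of size $a$ at $a$ and density $g$ on $(a,X]$. The rate measure $\nu$ is given by $\nu[a,x)=1-g(x)$ and has total mass $1$. For $x\ge a$,
\begin{equation}\label{e:tight}
\mu[a,x]+\int(x-u)^+d\nu(u)=G(x)+(x-G(x))=x .
\end{equation}
Let $\theta=(X/a)^{1/N}$. Move the mass at each $x$ to the first point $\hat x\ge x$ of the form $a\theta^j$, so that $\hat x\le\theta x$. At each such point, divide the burst mass among flows with $r_i=0$ and the rate mass among flows with $b_i=0$, all with that point as deadline. By~\eqref{e:tight}, this flow set has $R^*=1$. Its spread is at most $X/a$. Take $N$ large and the flows small. Proposition~\ref{p:plan} then gives a plan whose cost $R$ satisfies $\theta R\le1+\eps$.

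Put $p_k=\max(a,q_k/\theta)$, and $p_{k+1}=\infty$ for the last class $k$. Since $q_1\le a$, we have $p_1=a$. Mass that comes from a point $x<p_k$ has deadline $\hat x<q_k$, so it lies in one of the classes $1,\dots,k-1$.

Fix $k$ with $p_k<p_{k+1}$, and $t>0$. Put $y=p_k+t$ and $\tau=\theta y-q_k\ge t$. We bound the contribution to $L_k(\tau)$ per unit of mass that comes from $x<p_{k+1}$.
\begin{itemize}
\item Rate mass contributes $\tau\ge t$ if it is in class $k$, and $\theta y\ge y$ if it is in a higher class. The second case applies whenever $x<p_k$.
\item Burst mass with $x\le y$ contributes $1$ in either case.
\item Burst mass with $x>y$ contributes at least $(\theta y-q_k)/(\theta x-q_k)$ in class $k$, and at least $y/x$ in a higher class. Both are at least $(y-p_k)/(x-p_k)=\psi_{p_k,t}(x)$, because $(y-c)/(x-c)$ decreases in $c$.
\end{itemize}
Summing gives $y+E_g(p_k,p_{k+1},t)\le L_k(\tau)\le R\theta y\le(1+\eps)y$. The distinct values of $p_k$ that do not exceed $X$ are the required points.
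\end{proof}

\section{Proof of Proposition~\ref{p:K}}\label{a:K}

In this appendix $\eps>0$ is a free parameter. Note that $\Lambda_K$ is continuous and increases from $1$ to $\infty$.

\subsection{Lower Bound}

Suppose $\rho_K(\Delta)<1+\eps$. Apply Lemma~\ref{l:low} on $[1,\Delta]$ to the curve that equals $1$ on $(0,\Delta]$. For $k<m$ and $t\le p_{k+1}-p_k$,
\[
E_g(p_k,p_{k+1},t)=t\ln\frac{p_{k+1}-p_k}{t}.
\]
Taking $t=\eps p_k$ gives $p_{k+1}/p_k\le1+\eps e^{\eps+1}$. If this $t$ is out of range, the same bound holds trivially. For the last class and $t\le\Delta-p_m$, we have $E_g(p_m,\infty,t)=t+t\ln((\Delta-p_m)/t)$. The same choice of $t$ gives $\Delta/p_m\le1+\eps e^{\eps}$. Multiplying yields $\Delta\le\Lambda_K(\eps)$. This proves the lower bounds in parts 1--3.

\subsection{Upper Bound for FIFO}

Choose units so that $R^*=1$ and $d_{\min}=1$, and let $g$ be the curve of the flow set. Splitting the integral at $s$ shows that, for $s>0$ and $c\ge0$,
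\begin{equation}\label{e:split}
\int_0^z\min(1,t/v)\,dv\le s+ct\qquad\text{whenever }z\le se^{c}.
\end{equation}
Let $\Delta-1=\eps e^\eps$ and take $s=c=\eps$. Then
\[
E_g(1,\infty,t)\le\int_0^{\Delta-1}\min(1,t/v)\,dv\le\eps(1+t).
\]
Lemma~\ref{l:up} and Proposition~\ref{p:plan} give $R_1\le1+\eps$, which completes part~1.

\subsection{Upper Bound for Several Classes}

Keep the same units and let $\eps\ge1$. For $0<\gamma\le1$ and $0\le\gamma'\le1$, define
\[
Z(\gamma,\gamma')=\frac{\eps-1+\gamma}{\gamma}\exp\frac{\eps+\gamma'}{\gamma}.
\]

\emph{One class.} Let $\gamma=g(q^+)\le g(q)$. Since $g\le1$ up to $q$ and $g\le\gamma$ beyond,
\[
E_g(q,q',t)\le q(1-\gamma)+\gamma\int_0^{q'-q}\min(1,t/v)\,dv-t\,g(q').
\]
If $\gamma>0$, apply~\eqref{e:split} with $s=q(\eps-1+\gamma)/\gamma$ and $c=(\eps+g(q'))/\gamma$. This gives $E_g(q,q',t)\le\eps(q+t)$ for all $t$, provided
\begin{equation}\label{e:cut}
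q'\le q\big(1+Z(\gamma,g(q'))\big).
\end{equation}
If $\gamma=0$, then $E_g(q,\infty,t)\le q\le\eps(q+t)$.

\emph{Choice of classes.} Start from $q_1=1$ and write $\gamma_k=g(q_k^+)$. If $\gamma_k=0$, set $q_{k+1}=\infty$. Otherwise let $q_{k+1}$ be the largest $q'$ that satisfies~\eqref{e:cut} with $q=q_k$. It exists and exceeds $q_k$, because $Z>0$ and the right side of~\eqref{e:cut} is bounded, nonincreasing and left-continuous in $q'$. Stop once $q_{k+1}>d_{\max}$. Class $k$ takes the deadlines in $[q_k,q_{k+1})$. By Lemma~\ref{l:up}, this plan has cost at most $1+\eps$.

\emph{Number of classes.} Condition~\eqref{e:cut} fails for every $q'>q_{k+1}$. Letting $q'\downarrow q_{k+1}$ gives, when $\gamma_k>0$,
\begin{equation}\label{e:grow}
q_{k+1}/q_k\ge1+Z(\gamma_k,\gamma_{k+1}).
\end{equation}
Put $A=\eps e^\eps$ and $u=Ae^{\gamma'}\ge A$. From $(\eps-1+\gamma)/\gamma\ge\eps$ and $1/\gamma\ge2-\gamma$ we get
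\begin{equation}\label{e:Z}
Z(\gamma,\gamma')\ge ue^{\eps(1-\gamma)}\ge A .
\end{equation}
Thus $K$ classes suffice if $(1+A)^K>\Delta$. Letting $\eps\downarrow\max\{1,W(\Delta^{1/K}-1)\}$ proves the last assertion of the proposition.

Now let $\eps\ge5/4$. Then $(\eps-1)A\ge\frac5{16}e^{5/4}>1$, so $\eps u/(1+u)\ge1$. By~\eqref{e:Z} and the convexity of the exponential,
\[
\frac{1+Z(\gamma,\gamma')}{1+Ae^{\gamma'}}
\ge\frac{1+ue^{\eps(1-\gamma)}}{1+u}
\ge\exp\frac{\eps u(1-\gamma)}{1+u}
\ge e^{1-\gamma}\ge\frac{1+Ae}{1+Ae^{\gamma}} .
\]
If the construction has not stopped after $K$ classes, the product of~\eqref{e:grow} telescopes:
\[
\Delta\ge q_{K+1}\ge(1+Ae)^K\,\frac{1+Ae^{\gamma_{K+1}}}{1+Ae^{\gamma_1}}\ge(1+Ae)^{K-1}(1+A)=\Lambda_K(\eps).
\]
Hence $\rho_K(\Delta)\le1+\eps$ whenever $\eps\ge5/4$ and $\Lambda_K(\eps)>\Delta$. Taking the infimum over such $\eps$ completes parts 2 and~3.\qed

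\section{Proof of Proposition~\ref{p:inf}}\label{a:inf}

\subsection{A Comparison Lemma}

For a spare rate curve $g$, put $\xi_g(q)=\sup_{t>0}E_g(q,\infty,t)/(q+t)$. This is the relative excess of a lowest class that starts at $q$. A single curve gives bounds in both directions.

\begin{lemma}\label{l:cmp}
Let $g$ be a spare rate curve on $[a,X]$, with $a<X$ and $g<1$ on $(a,\infty)$. Then
\begin{enumerate}
\item $\rho_\infty(X/a)\ge1+\inf_{a\le q\le X}\xi_g(q)$;
\item every flow set with $R^*\le1$ has a plan of cost at most $1+\sup_{q\ge a}\xi_g(q)$, with no more classes than distinct deadlines.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is the case $k=m$ of Lemma~\ref{l:low}.

For part 2, let $\eps=\sup_{q\ge a}\xi_g(q)$, and let $\tilde g$ be the curve of the flow set, with integral $\tilde G$. The function $G(u)/u$ equals $1$ on $(0,a]$, and decreases continuously and strictly to $0$ on $[a,\infty)$. For each $x\in(0,d_{\max}]$ there is thus a unique $u(x)\ge a$, continuous in $x$, such that
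\[
G(u(x))/u(x)=\tilde G(x)/x .
\]
The ratio $x/u(x)$ tends to $0$ with $x$. It therefore attains its maximum $\lambda$ at some $q\in(0,d_{\max}]$.

Put $g_\lambda(x)=g(x/\lambda)$, whose integral is $G_\lambda(x)=\lambda G(x/\lambda)$. For $x\le d_{\max}$ we have $x/\lambda\le u(x)$, so $\tilde G(x)\le G_\lambda(x)$, with equality at $q$. The inequality persists beyond $d_{\max}$, where $\tilde G$ is constant. Comparing left derivatives at $q$ gives $\tilde g(q)\ge g_\lambda(q)$. Together with (M) and $q/\lambda=u(q)\ge a$, this yields
\[
E_{\tilde g}(q,\infty,t)\le E_{g_\lambda}(q,\infty,t)=\lambda E_g(q/\lambda,\infty,t/\lambda)\le\eps(q+t).
\]

Let the flows with $d_i\ge q$ form the lowest class, with local deadline $q$. This class is not empty. By Lemma~\ref{l:up} its load is at most $(1+\eps)(q+t)$, however the other flows are arranged above it. Those flows still have $R^*\le1$, and they have fewer distinct deadlines, all below $q$. Induction on the number of distinct deadlines completes the plan.
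\end{proof}

\subsection{The Extremal Curve (Parts 1, 2 and 4)}

Fix $q_0\in(0,1)$. For a continuous $h\ge0$ on $[q_0,1]$, let $(Th)(q)$ be the right side of~\eqref{e:h} divided by $q$. The kernel $(x-y)/(x-q)$ lies in $[0,1]$, so $Th$ is continuous by dominated convergence. The choice $y=1$ shows that $Th\ge0$. Moreover,
\[
|Th_1(q)-Th_2(q)|\le\frac1{q_0}\int_q^1|h_1-h_2| .
\]
So $T^m$ has Lipschitz constant at most $q_0^{-m}/m!$ in the uniform norm, and $T$ has a unique fixed point. As $q_0$ is arbitrary, this defines $h$ uniquely on $(0,1]$, with $h(1)=0$.

As $q$ grows, the kernel grows and the range of $y$ shrinks, so $qh(q)$ is nonincreasing. It is positive for $q<1$, as one sees by taking $y<1$ so close to $1$ that $h<1$ on $[y,1]$. Hence $h$ is strictly decreasing and $\int_0^1h=\infty$. The function $qh(q)+\int_q^1h$ therefore decreases strictly from $\infty$ to $0$, which determines $a_*$.

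Let $\eps_*=1/h(a_*)$. Let $g$ equal $1$ on $(0,a_*]$, $\eps_*h$ on $[a_*,1]$, and $0$ beyond. The equation for $a_*$ says that $\int_0^\infty g=\eps_*$. For $q\in[a_*,1]$ and $y=q+t\le1$, it follows that
\[
E_g(q,\infty,t)-\eps_*y=\eps_*\Big[1-y-\int_y^1h(x)\frac{x-y}{x-q}\,dx-qh(q)\Big].
\]
By~\eqref{e:h}, the maximum of the right side over $y\in[q,1]$ is $0$, where $y=q$ corresponds to $t\downarrow0$. For $y>1$ the left side is negative, for any $q$, because $E_g\le\eps_*$. Thus $\xi_g=\eps_*$ on $[a_*,1]$ and $\xi_g\le\eps_*$ beyond. Lemma~\ref{l:cmp} and Proposition~\ref{p:plan} give parts 1 and~2.

For part 4, let $\delta=\Delta^{1/K}$ and round each deadline down to one of the values $d_{\min}\delta^j$, $0\le j<K$. The sum in~\eqref{e:edf} at $x$ for the new deadlines is at most the sum at $\delta x$ for the old ones. So $R^*$ grows by a factor of at most $\delta$, and Lemma~\ref{l:cmp} now uses at most $K$ classes.

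\subsection{Numerical Bounds (Part 3)}

We apply Lemma~\ref{l:cmp} to two explicit curves on $[1,5]$.

\emph{Lower bound.} Take $g(x)=((5-x)/4)^2$ on $[1,5]$. Write $q=5-4z$ with $z\in[0,1]$, and take $t=4z/5$, or $t\downarrow0$ if $z=0$. Then $q+t=5-3.2z$ and
\[
E_g(q,\infty,t)=\tfrac73-5z^2+\big(\tfrac83+4F\big)z^3,\qquad
F=\int_0^1(1-v)^2\min\big(1,\tfrac1{5v}\big)\,dv=\tfrac{\ln5}5-\tfrac{23}{375}>0.26 .
\]
Hence $E_g-0.41(q+t)\ge0.283+1.312z-5z^2+3.7z^3$. This cubic exceeds $0.01$ at $0$, at $1$, and at its only local minimum, $z=0.741\ldots$. So $\kappa>1.41$.

\emph{Upper bound.} Take $g(x)=(5/x-1)/4$ on $[1,5]$. For $q\ge1$ we have $G(q)-qg(q)=\frac54\ln\min(q,5)$. It therefore suffices to show, for $q\ge1$, that
\begin{equation}\label{e:num}
\tfrac54\ln q+U(q)-0.48q\le0,\quad\text{where}\quad
U(q)=\sup_{t>0}\Big[\int_0^\infty g(q+v)\min(1,t/v)\,dv-0.48t\Big].
\end{equation}
The function $U$ is convex and nonincreasing on $[1,\infty)$, because $g$ is. Splitting the integral at $s\in(0,5-q)$ shows that $U(q)\le J$ whenever $I\le0.48$, where
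\begin{align*}
I&=\int_s^\infty\frac{g(q+v)}v\,dv=\frac{5-q}{4q}\ln\frac{5-q}s-\frac5{4q}\ln\frac5{q+s},\\
J&=\int_0^sg(q+v)\,dv=\frac54\ln\Big(1+\frac sq\Big)-\frac s4 .
\end{align*}
The table evaluates these at four points. Convexity and monotonicity then give the affine bounds in its last column.
\[
\begin{array}{c|c|c|c|l}
q&s&I\le&J\le&\text{bound }c_0-c_1q\text{ on }U\\ \hline
1&0.6&0.473&0.438&0.922-0.484q\ \text{ on }[1,1.5]\\
1.5&0.4&0.460&0.196&0.556-0.240q\ \text{ on }[1.5,2]\\
2&0.22&0.473&0.076&0.280-0.102q\ \text{ on }[2,2.5]\\
2.5&0.1&0.478&0.025&0.025\ \text{ on }[2.5,\infty)
\end{array}
\]
With $U$ replaced by $c_0-c_1q$, the maximum of the left side of~\eqref{e:num} over $q>0$ is $c_0-\frac54+\frac54\ln\frac{1.25}{0.48+c_1}$. This is below $-0.003$ in all four rows. So $\kappa\le1.48$.\qed

\section{Proof of Proposition~\ref{p:base}}\label{a:base}

For parts 1 and 3, let $\delta=\Delta^{1/K}$ and $\beta=\Delta/N\le1$. Take $N$ flows with $b_j=\beta$, $r_j=N^{-2}$ and $d_j=\max(1,j\beta)$. By~\eqref{e:edf}, $R^*\le1+1/N$.

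Fix any grouping, with empty classes first. Let $p_k$ be the least deadline in classes $k,\dots,K$, and let $p_{K+1}=\Delta$. As $p_1=1$, some $k$ has $p_{k+1}\ge\delta p_k$. Write $p=p_k$. All flows with $j\beta<\delta p$ lie in classes $1,\dots,k$, and some flow with deadline $p$, which we tag, lies in classes $k,\dots,K$.

Suppose that the regulator of flow $j$, fed a single full burst, emits at least $c_j$ in some closed window of length $t$. By time invariance, we can align these windows for all untagged flows, and let a bit of the tagged flow enter the link just after they end. That bit waits for all this data from classes $1,\dots,k$. Its deadline therefore requires
\begin{equation}\label{e:win}
R(t+p)\ge\sum_{j\beta<\delta p}c_j-\beta .
\end{equation}

\emph{Part 1.} Burst reduction must keep $b_j'\ge\beta-r_j\Delta$ to meet the deadline of flow $j$. With $t=0$ and $c_j=b_j'$, \eqref{e:win} gives $Rp\ge\delta p-3\beta$. Now let $N\to\infty$. For $K=1$, fifo without reprofiling needs only $\max\{\sum_ir_i,\sum_ib_i/d_{\min}\}\le\Delta R^*$.

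\emph{Part 3.} Let $v=W(\delta/e)$. The claim is trivial if $v<1$. Otherwise take $t=pv\ge1$. Flow $j$ must emit its burst within time $d_j$, so we may take
\[
c_j=\frac{\beta}{\lceil d_j/t\rceil}=\frac{\beta}{\lceil j\beta/t\rceil}\ge\frac{\beta t}{t+j\beta}.
\]
Comparing the sum in~\eqref{e:win} with an integral gives
\[
R(t+p)\ge t\ln(\delta p/t)-2\beta=v(t+p)-2\beta .
\]
Again let $N\to\infty$.

\emph{Part 2.} Without reprofiling, the bandwidth $\sum_ir_i+\max_j\frac1{d_j}\sum_{d_i\le d_j}b_i$ suffices~\cite[Section IV-A]{song}, and it is at most $2R^*$. Conversely, the two flows $(r,b,d)=(1,0,1)$ and $(0,1,1+\eta)$ have $R^*=1$. By (P2), the first can send at rate $1$ through any admissible reprofiler. The second then requires $(R-1)(1+\eta)\ge1$. Let $\eta\downarrow0$.\qed

\end{document}
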